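# Homomorphic Sensing: Explicit Matrices and Deterministic Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Homomorphic sensing is the recovery of $x$ from $y=TAx$, where $A$ is a known $m\times n$ matrix and $T$ is an unknown member of a finite set of linear maps. Its uniqueness theory holds for a generic $A$ but does not exhibit one. For every fixed $\ell$, we construct a rational matrix that has generic rank in every linear system relating $\ell$ signals and their measurements, provided the coefficients are integers bounded by $h$. The construction is deterministic and takes time polynomial in $m,n,\log h$. For $\ell=2$, this one matrix gives unique recovery of $k$-sparse signals for every $k$ and every set of such integer maps for which a generic matrix does. Larger $\ell$ covers lists and mixtures.

From these matrices we build a second sensing matrix with a deterministic polynomial-time decoder. The decoder finds every $k$-sparse signal up to scale after any bounded integer map of rank at least $2k+2p$ and any $p$ gross errors. From exact rational measurements that are shuffled or subsampled, it returns the signal itself. The polynomials have large degree, and our bound on noise amplification is exponential.

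## 1. Introduction

Noiseless compressed sensing has a complete theory. A generic matrix with $2k$ rows distinguishes all $k$-sparse vectors, a Vandermonde matrix is a concrete example, and Prony's method decodes it efficiently.

Unlabeled sensing (Unnikrishnan et al., 2018) removes the order of the measurements. Homomorphic sensing (Tsakiris, 2018; Tsakiris & Peng, 2019) allows any finite set $\mathcal T$ of $r\times m$ matrices:
$$y=TAx,\qquad T\in\mathcal T,\quad x\in\mathbb R^n. \tag{1}$$
We write $\mathrm{hsp}_k(\mathcal T,A)$ if $T_1Ax_1=T_2Ax_2$ forces $x_1=x_2$ for all $T_1,T_2\in\mathcal T$ and all $k$-sparse $x_1,x_2$.

Our starting point is *Homomorphic Sensing: Sparsity and Noise* (Peng et al., 2021). It proves $\mathrm{hsp}_k(\mathcal T,A)$ for generic $A$, that is, on a non-empty Zariski open set, under two constraints:

- every $T\in\mathcal T$ has rank at least $2k$;
- for all $T_1,T_2\in\mathcal T$, the set of $u\in\mathbb C^m$ with $T_1u,T_2u$ linearly dependent but unequal has dimension at most $m-k$.

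This extends the first of the three facts about compressed sensing. We supply the other two: a concrete matrix and a decoder. We first review related work.

**Theory.** Generic uniqueness was also studied by Dokmanić (2019) and Peng & Tsakiris (2021). A good matrix must avoid one variety for each pair of maps and each pair of supports, so there are typically exponentially many conditions. A random matrix meets them with high probability, but comes with no certificate.

**Explicit constructions.** The rank of a single product $TA$ is preserved by the rank condensers of Gabizon & Raz (2008) and Forbes & Shpilka (2012). Uniqueness in (1) concerns $[T_1A\ \ T_2A]$, where the same $A$ occurs twice, and those results do not cover it. For permutations and deletions over finite fields, Con (2024) gives explicit Reed–Solomon codes whose symbol length grows factorially with the dimension. For symbolic matrices with rank-one coefficients, Gurjar & Thierauf (2017) give hitting sets of quasi-polynomial size.

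**Algorithms.** Hsu et al. (2017) use lattice reduction to recover a fixed signal, with high probability, from $n+1$ shuffled noiseless Gaussian measurements. Gamarnik et al. (2019) use it for signals with discrete values. The efficient methods of Peng et al. (2021) and Zhang & Li (2023) for $m<n$ need most measurements to stay in place.

We know of no earlier deterministic polynomial-time construction, or decoder, for general $\mathcal T$.

### 1.1. Contributions of this paper

A matrix has *height at most $h$* if its entries are integers of absolute value at most $h$, where $h\ge1$.

**Explicit homomorphic sensing.** For fixed $\ell$, Theorem 1 constructs in time polynomial in $m,n,\log h$ a rational matrix $A$ with
$$\operatorname{rank}[C_1+T_1A\ \cdots\ C_\ell+T_\ell A]=\max_{X\in\mathbb C^{m\times n}}\operatorname{rank}[C_1+T_1X\ \cdots\ C_\ell+T_\ell X] \tag{2}$$
simultaneously for all $C_a,T_a$ of height at most $h$. For maps of that height, $A$ gives unique recovery exactly when a generic matrix does (Theorem 2). No extra measurement is used.

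**Deterministic decoding.** We combine such matrices into a design whose decoder needs no knowledge of $\mathcal T$ beyond $h$. If $T$ has rank at least $2k+2p$ and $p$ measurements are corrupted, it finds every $k$-sparse signal up to scale (Theorem 3). Without corruptions, rank $k+\lceil k/L\rceil$ suffices to confine the signal to $L$ dimensions, for fixed $L$. Theorem 4 treats noise, with exponential amplification.

**Unlabeled compressed sensing.** For this design, any $2k+2p$ exact rational measurements, in any order and with $p$ gross errors, yield the signal in polynomial time (Corollary 1). For $n\ge2k$ this number is optimal even with labels.

**A broader picture.** Taking $\ell>2$ gives explicit matrices for list recovery and for mixtures of a fixed number of signals (§5).

## 2. Explicit homomorphic sensing

We first isolate what uniqueness theorems need from a generic matrix.

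**Definition 1.** *A system of order $\ell$ is a linear system*
$$\sum_{a=1}^{\ell}(C_a+T_aA)x_a=0 \tag{3}$$
*in $x_1,\dots,x_\ell\in\mathbb C^n$, where $C_a\in\mathbb C^{r\times n}$, $T_a\in\mathbb C^{r\times m}$ and $r$ is arbitrary. A matrix $A$ is generic for the system if it minimizes the dimension of the solution space over $\mathbb C^{m\times n}$. It is $(\ell,h)$-generic if it is generic for every system of order $\ell$ whose coefficients have height at most $h$.*

Thus $(\ell,h)$-genericity is property (2). It implies the same property for smaller $\ell$, by taking some blocks to be zero. Constraints such as $\operatorname{supp}(x_a)\subset J$ or $x_1=\pm x_2$ can be included as rows of (3). The real matrices that are generic for a given system form a non-empty Zariski open set.

**Proposition 1.** *Let $\Sigma_0,\dots,\Sigma_c$ be systems of order $\ell$ with real coefficients. Consider the statement that every real solution of $\Sigma_0$ solves at least one of $\Sigma_1,\dots,\Sigma_c$. It has the same truth value for all real $A$ that are generic for $\Sigma_0$ and for each combined system $(\Sigma_0,\Sigma_i)$.*

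*Proof.* A real vector space is not a finite union of proper subspaces. So the statement holds if and only if, for some $i$, the solution spaces of $\Sigma_0$ and $(\Sigma_0,\Sigma_i)$ have equal dimension. □

We now construct an $(\ell,h)$-generic matrix. In §2.1 we restate the task in terms of subspaces. In §2.2 we find a family with $2\ell$ parameters that misses the generic rank by at most $\ell^3$. In §2.3 we remove this loss, and in §2.4 we specialize the parameters.

### 2.1. The spread constraint

Fix $1\le q\le N$. For a subspace $\mathcal U\subset\mathbb C^{\ell\times N}$ and a matrix $G\in\mathbb C^{N\times q}$, set
$$\ker_{\mathcal U}(G):=\{u\in\mathcal U: uG=0\}.$$
We seek a small family of matrices $G$, independent of $\mathcal U$, that achieves $\ker_{\mathcal U}(G)=0$ whenever some matrix does.

For a subspace $E\subset\mathbb C^\ell$, let $E^N$ be the space of matrices with all columns in $E$. Put
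$$\mathcal U_E:=\mathcal U\cap E^N,\qquad \delta_{\mathcal U}(E):=\dim\mathcal U_E-q\dim E.$$
Right multiplication by $G$ maps $\mathcal U_E$ into $E^q$. Hence a zero kernel requires:

> **The Spread Constraint**
> $$\delta_{\mathcal U}(E)\le0\quad\text{for every subspace }E\subset\mathbb C^\ell. \tag{4}$$

We call $\mathcal U$ *spread* if it satisfies (4).

**Proposition 2.** *i) For every $\mathcal U$, some maximizer of $\delta_{\mathcal U}$ contains all the others. ii) Every spread subspace lies in a spread subspace of dimension $\ell q$.*

*Proof.* i) We have $\mathcal U_E+\mathcal U_{E'}\subset\mathcal U_{E+E'}$ and $\mathcal U_E\cap\mathcal U_{E'}=\mathcal U_{E\cap E'}$. Therefore
$$\delta_{\mathcal U}(E+E')+\delta_{\mathcal U}(E\cap E')\ge\delta_{\mathcal U}(E)+\delta_{\mathcal U}(E'),$$
and a sum of maximizers is a maximizer.

ii) Let $\mathcal U$ be spread with $\dim\mathcal U<\ell q$. The maximum of $\delta_{\mathcal U}$ is $0$. If $E_0$ is the largest maximizer, then
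$$\dim(\mathcal U+E_0^N)=\dim\mathcal U+(N-q)\dim E_0<\ell N.$$
Adjoin to $\mathcal U$ a matrix outside $\mathcal U+E_0^N$. For $E\subset E_0$ the space $\mathcal U_E$ is unchanged. For any other $E$, the value $\delta_{\mathcal U}(E)$ was negative and grows by at most one. So the larger space is spread, and we repeat. □

### 2.2. A family with bounded kernel

Number the columns of $u\in\mathbb C^{\ell\times N}$ from $0$ to $N-1$, and regard them as the coefficients of a vector polynomial $u(z)$. Let $P(\tau)$ be the Pascal matrix with entries $\binom ij\tau^{i-j}$ for $i\ge j$ and zeros elsewhere. Then $uP(\tau)$ is the polynomial $u(z+\tau)$. Let
$$D(\sigma):=\operatorname{diag}(\sigma^{w_0},\dots,\sigma^{w_{N-1}}),\qquad w_i:=i+2Ni^2.$$
The differences $w_i-w_j=(i-j)(1+2N(i+j))$ with $i>j$ are pairwise distinct: the residue modulo $2N$ gives $i-j$, and then $i+j$ follows. Define
$$G_0:=\begin{bmatrix}I_q\\0\end{bmatrix},\qquad G_\ell:=P(\tau_\ell)D(\sigma_\ell)G_{\ell-1}. \tag{5}$$
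Setting $\tau_\ell=0$ and $\sigma_\ell=1$ turns $G_\ell$ into $G_{\ell-1}$. We study the two new factors in turn.

#### 2.2.1. Translation

Let $\mathcal F_i(\tau)\subset\mathbb C^\ell$ be the space of values $g(\tau)$, where $g$ ranges over the vector polynomials with $(z-\tau)^ig(z)\in\mathcal U$. The dimensions of these spaces add up to $\dim\mathcal U$. The following is a vector form of the classical Wronskian criterion, whose scalar form underlies the subspace designs of Guruswami & Kopparty (2016).

**Proposition 3.** *For all but finitely many $\tau$, we have $\mathcal F_{i+1}(\tau)\subset\mathcal F_i(\tau)$ for every $i$.*

*Proof.* Exclude the finitely many $\tau$ at which, for some $i<N$, the space of elements of $\mathcal U$ divisible by $(z-\tau)^{i+1}$ has more than its minimal dimension. Near any other $\tau$ these spaces form vector bundles. So an element $(z-\tau)^{i+1}g(z)$ of $\mathcal U$ extends to a holomorphic family $(z-t)^{i+1}g_t(z)\in\mathcal U$. Its derivative at $t=\tau$ lies in $\mathcal U$ and equals
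$$(z-\tau)^i\big(-(i+1)g(z)+(z-\tau)\,\partial_tg_t(z)|_{t=\tau}\big).$$
Hence $g(\tau)\in\mathcal F_i(\tau)$. □

#### 2.2.2. Degeneration

The limit of $\mathcal UD(\sigma)$ as $\sigma\to0$ need not be spread. We repair this by also rescaling on the left, which does not change kernel dimensions. The argument adapts semistable reduction (Langton, 1975). A similar iteration computes degrees of determinants in Hirai (2019).

A *grading* is a basis $b_1,\dots,b_\ell$ of $\mathbb C^\ell$ together with integer weights $\lambda_1,\dots,\lambda_\ell$. The monomial $b_az^i$ has weight $\lambda_a+w_i$. For $u\ne0$, let $\operatorname{ord}(u)$ be the least weight occurring in $u$, and let $\operatorname{in}(u)$ be the component of that weight. Let $\Lambda(\sigma)$ be the linear map $b_a\mapsto\sigma^{\lambda_a}b_a$. Then
$$\sigma^{-\operatorname{ord}(u)}\Lambda(\sigma)\,u\,D(\sigma)\longrightarrow\operatorname{in}(u)\qquad(\sigma\to0). \tag{6}$$

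**Proposition 4.** *Let $\mathcal U$ be spread of dimension $\ell q$. There are a grading and a basis $(u_\nu)$ of $\mathcal U$ such that the $\operatorname{in}(u_\nu)$ form a basis of a spread subspace $\mathcal U^0$.*

*Proof.* To a grading and a basis of $\mathcal U$ attach the integer
$$\Psi:=\sum_\nu\operatorname{ord}(u_\nu)-q\sum_a\lambda_a.$$

*$\Psi$ is bounded above.* Let $o_\nu$ be the least $\lambda_a$ such that $b_a$ occurs in $u_\nu$. Then $\operatorname{ord}(u_\nu)\le o_\nu+w_{N-1}$. Applying (4) to the span of the $b_a$ with $\lambda_a\ge t$ gives
$$\#\{\nu:o_\nu\ge t\}\le q\,\#\{a:\lambda_a\ge t\}$$
for every $t$. Both sides equal $\ell q$ for $t\le\min_a\lambda_a$. Summing over $t$ gives $\sum_\nu o_\nu\le q\sum_a\lambda_a$, so $\Psi\le\ell q\,w_{N-1}$.

Choose the grading and the basis to maximize $\Psi$.

*The initial forms are independent.* Otherwise there is a relation among initial forms of one weight. The same combination of the $u_\nu$ has larger order and can replace one of them, which increases $\Psi$.

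*Their span $\mathcal U^0$ is spread.* Suppose not, and let $E$ be the largest maximizer of $\delta_{\mathcal U^0}$, so that $\delta_{\mathcal U^0}(E)>0$. The space $\mathcal U^0$ is invariant under $u\mapsto\Lambda(\sigma)uD(\sigma)$ for all $\sigma\ne0$. Hence $\Lambda(\sigma)E$ is also a maximizer, and it equals $E$. So $E$ is spanned by homogeneous vectors.

After a change of basis among the $b_a$ of equal weight, $E$ is spanned by some of the $b_a$. After a change of basis among the $u_\nu$ of equal order, $\mathcal U^0_E$ is spanned by some of the $\operatorname{in}(u_\nu)$. Neither change affects $\Psi$.

Now add $1$ to the weight of each $b_a\in E$. No order decreases. If $\operatorname{in}(u_\nu)\in E^N$, then the order of $u_\nu$ increases, because its initial terms gain one unit and its other terms were already at least one unit heavier. So $\Psi$ increases by at least $\delta_{\mathcal U^0}(E)>0$, a contradiction. □

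#### 2.2.3. Induction on the number of signals

**Proposition 5.** *If $\mathcal U\subset\mathbb C^{\ell\times N}$ is spread, then $\dim\ker_{\mathcal U}(G_\ell)\le\ell\binom\ell2$ for generic values of the parameters in (5).*

*Proof.* By semicontinuity of rank, one good choice of parameters suffices. By Proposition 2 we may assume $\dim\mathcal U=\ell q$. Choose $\tau_\ell$ as in Proposition 3 and write $\mathcal F_i:=\mathcal F_i(\tau_\ell)$. Apply Proposition 4 to the spread subspace $\mathcal UP(\tau_\ell)$. There are two cases, and only the first can occur when $\ell=1$.

*Case 1: all $\lambda_a$ are equal.* Then $\mathcal U^0\subset\bigoplus_i\mathcal F_iz^i$, with equality by dimension. Since the $\mathcal F_i$ are nested, $E=\mathcal F_q$ satisfies $\dim\mathcal U^0_E\ge(q+1)\dim E$. By (4), $\mathcal F_q=0$, and so $\mathcal F_i=0$ for all $i\ge q$. Thus no non-zero element of $\mathcal U$ is divisible by $(z-\tau_\ell)^q$. This says $\ker_{\mathcal U}(P(\tau_\ell)G_0)=0$, and $P(\tau_\ell)G_0$ is a value of $G_\ell$.

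*Case 2: the $\lambda_a$ take $c\ge2$ values.* Let $\mathbb C^\ell=E_1\oplus\dots\oplus E_c$ be the decomposition by weight, and put $\ell_j:=\dim E_j<\ell$. Call a weight *mixed* if it is carried by monomials from two different spaces $E_j^N$.

The differences of the $w_i$ are distinct, so each pair of these spaces shares at most one weight. Each weight is carried by at most $\ell$ monomials. A homogeneous element whose weight is not mixed lies in a single $E_j^N$. Consequently $\bigoplus_j\mathcal U^0_{E_j}$ has codimension at most $\ell\binom c2$ in $\mathcal U^0$.

Each $\mathcal U^0_{E_j}$ is a spread subspace of $E_j^N\cong\mathbb C^{\ell_j\times N}$. The kernel on their direct sum is the direct sum of their kernels. Since $G_{\ell-1}$ specializes to each $G_{\ell_j}$, induction gives, for generic parameters,
$$\dim\ker_{\mathcal U^0}(G_{\ell-1})\le\ell\binom c2+\sum_j\ell_j\binom{\ell_j}2\le\ell\binom\ell2.$$
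Fix such parameters. By (6) and semicontinuity, the same bound holds on $\Lambda(\sigma_\ell)\,\mathcal UP(\tau_\ell)D(\sigma_\ell)$ for small $\sigma_\ell\ne0$. As $\Lambda(\sigma_\ell)$, $P(\tau_\ell)$ and $D(\sigma_\ell)$ are invertible, it holds for $\ker_{\mathcal U}(G_\ell)$. □

Some loss is unavoidable under (4) alone. The $3\times3$ skew-symmetric matrices are spread for $q=1$, yet every $G$ has a non-zero kernel on them.

### 2.3. Removing a bounded kernel

We now use the stronger hypothesis that some matrix has zero kernel. The point of the next result is that its bound does not involve $N$ or $q$.

**Proposition 6.** *Suppose that $\ker_{\mathcal U}(G)=0$ for some $G$. If $\dim\ker_{\mathcal U}(\bar G)=\kappa$, then $\ker_{\mathcal U}(\bar G+X)=0$ for some $X$ of rank at most $\kappa\ell^3$.*

*Proof.* Suppose not. For $0\le\nu\le\kappa\ell^3$, consider the irreducible variety $Y_\nu:=\{\bar G+X:\operatorname{rank}X\le\nu\}$. We attach three invariants to it.

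- Let $\kappa_\nu\in[1,\kappa]$ be the least kernel dimension on $Y_\nu$. Over the open subset where it is attained, the pairs $(G,u)$ with $u\in\ker_{\mathcal U}(G)$ form an irreducible vector bundle $\mathcal K_\nu$.
- Let $j_\nu\in[1,\ell]$ be the largest rank of $u$ on $\mathcal K_\nu$.
- Let $\mathcal E_\nu\subset\mathrm{Gr}(j_\nu,\ell)$ be the closure of the set of column spaces $R(u)$, over the points of $\mathcal K_\nu$ where $u$ has rank $j_\nu$. It is irreducible, of dimension less than $\ell^2$.

We have $\kappa_{\nu+1}\le\kappa_\nu$. If equality holds, then $\mathcal K_\nu\subset\mathcal K_{\nu+1}$ and $j_\nu\le j_{\nu+1}$. If these are also equal, then $\mathcal E_\nu\subset\mathcal E_{\nu+1}$. So the triple $(-\kappa_\nu,j_\nu,\dim\mathcal E_\nu)$ is lexicographically non-decreasing. It takes at most $\kappa\ell^3$ values, so it agrees at some consecutive indices $\nu,\nu+1$. Put $j:=j_\nu$. By irreducibility, $\mathcal E_\nu=\mathcal E_{\nu+1}=:\mathcal E$.

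Let $\mathcal E^\circ\subset\mathcal E$ be the dense open set of smooth points at which $\dim\mathcal U_E$ is minimal. Define
$$\mathcal I:=\{(E,u,G):E\in\mathcal E^\circ,\ u\in\mathcal U,\ R(u)=E,\ G\in\mathbb C^{N\times q},\ uG=0\}.$$
This is a complex manifold. Indeed, the spaces $\mathcal U_E$ form a vector bundle over $\mathcal E^\circ$, the condition $R(u)=E$ is open in that bundle, and $uG=0$ is a linear system of constant rank $jq$ in $G$.

By the definition of $\mathcal E_\nu$, there is $(G,u)\in\mathcal K_\nu$ with $R(u)\in\mathcal E^\circ$. Let $X$ be any matrix of rank one. The line $G+tX$ lies in $Y_{\nu+1}$. Its kernel dimension is therefore at least $\kappa_{\nu+1}=\kappa_\nu$, with equality near $t=0$. So $u$ extends to a holomorphic curve $u(t)$ with $(G+tX,u(t))\in\mathcal K_{\nu+1}$.

Near $t=0$, the rank of $u(t)$ is at least $j$ by semicontinuity and at most $j_{\nu+1}=j$. Hence $R(u(t))$ lies in $\mathcal E_{\nu+1}=\mathcal E$, and by continuity in $\mathcal E^\circ$. Thus $(R(u(t)),u(t),G+tX)$ is a curve in $\mathcal I$.

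It follows that the differential of the projection $\mathcal I\to\mathbb C^{N\times q}$ at $(R(u),u,G)$ has every rank-one matrix in its image. It is therefore surjective, and the image of $\mathcal I$ contains a Euclidean open set. Every matrix in that set has a non-zero kernel. By hypothesis, such matrices form a proper subvariety, a contradiction. □

### 2.4. Unique recovery with an explicit matrix

**Theorem 1.** *Let $N=m+n$. A deterministic algorithm computes, in time $(\ell N)^{O(\ell^7)}$, a matrix $A(\theta)\in\mathbb Q(\theta)^{m\times n}$ with the following properties.*

*i) For each system of order $\ell$ with complex coefficients, $A(\theta)$ is defined and generic for all but $(\ell N)^{O(\ell^7)}$ values of $\theta$.*

*ii) Given $h$, one can compute an integer $\theta_0$ for which $A(\theta_0)$ is $(\ell,h)$-generic, and the matrix $A(\theta_0)$, in time $(\ell N)^{O(\ell^7)}(\log 2h)^{O(1)}$.*

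*Proof.* Take $q=m$. Let $\Omega(\beta)$ be the $N\times q$ matrix with entries $\beta^{i+Nj}$, where $0\le i<N$ and $0\le j<q$. These matrices span $\mathbb C^{N\times q}$. Define
$$G:=G_\ell+\sum_{b=1}^{\ell^7}\alpha_b\,\Omega(\beta_b). \tag{7}$$
Detecting a low-degree term after a shift, as the added sum will do, is a device from identity testing (Shpilka & Volkovich, 2015).

*Step 1: for every $\mathcal U$, some value of (7) minimizes $\dim\ker_{\mathcal U}$ over all matrices.* Take a minimizing matrix and replace $\mathcal U$ by a complement of its kernel. It suffices to achieve zero kernel on this new $\mathcal U$, which is spread.

Proposition 5 gives a value $\bar G$ of $G_\ell$ with kernel dimension at most $\ell^3$. Proposition 6 then gives $X$ of rank at most $\ell^6$ with $\ker_{\mathcal U}(\bar G+X)=0$. Let $f(Y)$ be a minor of order $\dim\mathcal U$ of the map $u\mapsto u(\bar G+Y)$ such that $f(X)\ne0$.

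The map $u\mapsto uX$ has rank at most $\ell^7$. So $f(tX)$ is a non-zero polynomial in $t$ of degree at most $\ell^7$. Hence $f$ has a non-zero homogeneous component $f_d$ with $d\le\ell^7$. The coefficient of $\alpha_1\cdots\alpha_d$ in $f(\sum_b\alpha_b\Omega(\beta_b))$ is $d!$ times the symmetric multilinear form of $f_d$, evaluated at $\Omega(\beta_1),\dots,\Omega(\beta_d)$. It is not identically zero, because the $\Omega(\beta)$ span.

*Step 2: reduction to one parameter.* The entries of (7) have degree less than $2N^3$ in each of the $2\ell+2\ell^7$ parameters. So every minor of $u\mapsto uG$ has degree less than $Q:=2\ell N^4$ in each. Substitute $\theta,\theta^Q,\theta^{Q^2},\dots$ for the parameters. Distinct monomials of a minor stay distinct, so non-zero minors stay non-zero. The resulting matrix $G(\theta)$ has degree $(\ell N)^{O(\ell^7)}$. For each $\mathcal U$, it minimizes $\dim\ker_{\mathcal U}$ outside the roots of one non-zero minor.

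*Step 3: the sensing matrix.* Let $G'$ be the first $n$ rows of $G(\theta)$ and $G''$ the last $m$. Apply Step 2 to the space of matrices supported on the last $m$ entries of the first row. This shows that $g:=\det G''$ is a non-zero polynomial. Set
$$A(\theta):=-\big(G'(G'')^{-1}\big)^\top.$$

Given a system (3), let $\mathcal U$ consist of the matrices with rows $(x_a^\top,\zeta_a^\top)$ such that $\sum_a(C_ax_a+T_a\zeta_a)=0$. When $g(\theta)\neq0$, the equation $uG(\theta)=0$ says that $\zeta_a=A(\theta)x_a$ for all $a$. So $\ker_{\mathcal U}(G(\theta))$ is isomorphic to the solution space at $A(\theta)$. Likewise, the solution space at any $X\in\mathbb C^{m\times n}$ is isomorphic to $\ker_{\mathcal U}([-X\ \ I_m]^\top)$. This proves i).

*Step 4: an integer parameter.* The matrix $\tilde A:=gA$ has entries in $\mathbb Z[\theta]$. Let $S$ bound the sum of the absolute values of the coefficients of $g$, and of each entry of $\tilde A$. For a system of height at most $h$, every minor of
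$$[\,gC_1+T_1\tilde A\ \cdots\ gC_\ell+T_\ell\tilde A\,]$$
is an integer polynomial whose absolute coefficient sum is at most $S':=(\ell nNhS)^{\ell n}$. A non-zero polynomial of this kind, and also $g$, has no root of modulus greater than $S'$. Together with i), this shows that $\theta_0:=S'+1$ works.

All computations are products, determinants and evaluations of univariate polynomials whose degrees and coefficient lengths are $(\ell N)^{O(\ell^7)}$. This gives the running times. □

**Theorem 2.** *Let $A$ be the $(2,h)$-generic matrix of Theorem 1. For every $k$, every $r$, and every set $\mathcal T$ of $r\times m$ matrices of height at most $h$,*
$$\mathrm{hsp}_k(\mathcal T,A)\iff\mathrm{hsp}_k(\mathcal T,X)\text{ for generic }X\in\mathbb R^{m\times n}.$$
*For any finite set $\mathcal T$ of real matrices, the same equivalence holds for $A(\theta)$, for all but finitely many real $\theta$.*

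*Proof.* For $T_1,T_2\in\mathcal T$ and sets $J_1,J_2$ of size $k$, let $\Sigma_0$ be the system $T_1Ax_1=T_2Ax_2$, $\operatorname{supp}(x_a)\subset J_a$. Let $\Sigma_1$ be $x_1=x_2$. There are finitely many such systems. Apply Proposition 1 and Theorem 1. □

In particular, this one matrix serves every set of maps of height at most $h$ that satisfies the two constraints of Peng et al. (2021).

**Remark 1.** For $\ell=2$ the sum in (7) can be omitted, since Proposition 5 then holds with zero kernel. In Case 2 there is at most one mixed weight. If $\mathcal U^0=\mathcal U^0_{E_1}\oplus\mathcal U^0_{E_2}$, nothing is lost. Otherwise the summands have dimensions $q$ and $q-1$, say in that order. The projection of $\mathcal U^0$ to $E_2^N$ then has dimension $q$ and kernel $\mathcal U^0_{E_1}$. A generic $G_1$ is injective on both spaces, and hence on $\mathcal U^0$.

## 3. Deterministic decoding

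Lattice reduction returns short integer matrices that need not belong to $\mathcal T$. This is harmless for us, because Theorem 1 controls all bounded integer matrices at once. The use of lattices for unknown correspondences goes back to Hsu et al. (2017). The idea that unknown linear mixing preserves a span is that of subspace codes (Kötter & Kschischang, 2008).

### 3.1. The sensing matrix

Fix an integer $L\ge1$. Given $m,n,h$, a sparsity $1\le k\le n$ and a number of errors $p\ge0$, put
$$q:=\lceil(k+p)/L\rceil,\qquad\rho:=k+q,$$
and assume $m\ge\rho+p$. The measurements are
$$y=TAx+e,\qquad\|x\|_0\le k,\quad\|e\|_0\le p,\quad\operatorname{rank}T\ge\rho+p, \tag{8}$$
where $T$ is an unknown $r\times m$ matrix of height at most $h$ and $r\le m$. By appending zero rows we may take $r=m$. Below, "poly" denotes a polynomial in $m,n,\log h$ that may depend on $L$.

The sensing matrix is
$$A:=W\begin{bmatrix}V\\B\end{bmatrix}. \tag{9}$$
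Here $W$ is a $(2,h)$-generic $m\times\rho$ matrix, rescaled to have integer entries, and $V=(j^{\,i-1})$ is the $k\times n$ Vandermonde matrix. The $q\times n$ matrix $B$ is chosen last, after two observations that hold for every $B$.

Let $I\supset\operatorname{supp}(e)$ and $J\supset\operatorname{supp}(x)$ have sizes $p$ and $k$. First,
$$y=Fv,\qquad v:=(Vx;\,Bx;\,e_I)\in\mathbb R^{\rho+p}, \tag{10}$$
where $F$ consists of $TW$ followed by the columns of the identity indexed by $I$.

Second, the rows of $T$ outside $I$ have rank at least $\rho$. By the choice of $W$, the same rows of $TW$ have full column rank. A rational left inverse recovers $(Vx;Bx)$ from $y$, and $V_J^{-1}$ then recovers $x$. Clearing denominators gives an integer $d\ge1$ and a matrix $Z^*\in\mathbb Z^{(n+q)\times m}$, with zero columns at $I$, such that
$$Z^*y=d\,(x;\,Bx). \tag{11}$$
The matrix $Z^*$ does not depend on $B$. Cramer's rule and Hadamard's inequality give a computable bound $\|Z^*\|_F\le K=2^{\rm poly}$, valid for all $T,I,J$.

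Put $\Delta:=(n+q)m$ and $K':=2^\Delta K$. Call $Z\in\mathbb Z^{(n+q)\times m}$ *short* if $\|Z\|_F\le K'$. By Cramer's rule again, there is a computable $H=2^{\rm poly}$ such that every subspace
$$\mathcal U=\{(Z_0Fv,\dots,Z_LFv):v\in\mathbb R^{\rho+p}\},\qquad Z_0,\dots,Z_L\text{ short}, \tag{12}$$
is defined by equations of height at most $H$. We also take $H$ to bound the height of $TW\operatorname{diag}(V,I_q)$ for all $T$ of height at most $h$. **We let $B$ be the $(L+1,H)$-generic matrix of Theorem 1.** For fixed $L$, the whole construction takes polynomial time.

**Proposition 7.** *Let $Z_0,\dots,Z_L$ be short and let $v\in\mathbb R^{\rho+p}$ be arbitrary. If $Z_aFv=(x_a;Bx_a)$ for every $a$, then $x_0,\dots,x_L$ are linearly dependent.*

*Proof.* For a $q\times n$ matrix $X$, define on the space (12) the map
$$M(X):\mathcal U\to\mathbb R^{(L+1)q},\qquad(\xi_a;\zeta_a)_a\mapsto(X\xi_a-\zeta_a)_a.$$
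Its kernel is isomorphic to the solution space at $X$ of a system of order $L+1$ and height at most $H$. So its rank is maximal at $X=B$.

Suppose that the $x_a$ are independent. Then $u:=(x_a;Bx_a)_a$ is a non-zero element of $\ker M(B)$. Since $\dim\mathcal U\le\rho+p\le(L+1)q$, the map $M(B)$ is not surjective. By independence, there is $X$ such that $(Xx_a)_a$ lies outside its image.

For $t\ne0$, the image of $M(B+tX)$ contains $M(B+tX)u/t=(Xx_a)_a$. It also contains vectors that converge, as $t\to0$, to a basis of the image of $M(B)$. So $M(B+tX)$ has larger rank for small $t\ne0$, a contradiction. □

### 3.2. Algorithm

We use the following consequence of lattice reduction (Lenstra et al., 1982). Given a rational lattice of rank at most $\Delta$, one can compute in polynomial time a basis such that, for every $R$, each lattice vector of norm at most $R$ is an integer combination of basis vectors of norm at most $2^{(\Delta-1)/2}R$. Indeed, if $b_j$ is the last basis vector used, its Gram–Schmidt vector satisfies $\|b_j^*\|\le R$, and a reduced basis satisfies $\|b_i\|^2\le2^{j-1}\|b_j^*\|^2$ for $i\le j$.

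Let $\Phi:=[B\ \ {-I_q}]$, and let $\pi$ extract the first $n$ coordinates. On a rational input $y$, the decoder does the following.

1. Compute a basis of the lattice $\{Z\in\mathbb Z^{(n+q)\times m}:\Phi Zy=0\}$, and reduce it.
2. Return the span of the vectors $\pi(Zy)$, where $Z$ ranges over the short basis elements.

**Theorem 3.** *Fix $L$ and let $A$ be the matrix (9). For every rational $y$ of the form (8), the decoder returns a subspace of dimension at most $L$ that contains $x$. It is deterministic, and runs in time polynomial in $m,n,\log h$ and the bit length of $y$.*

*Proof.* An integer kernel basis can be computed in polynomial time (Schrijver, 1986). By (11), $Z^*$ lies in the lattice. As $\|Z^*\|_F\le K$, it is an integer combination of short basis elements. So the output contains $\pi(Z^*y)=dx$. By (10) and Proposition 7, any $L+1$ of the spanning vectors are dependent. □

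For $L=1$ the rank condition in (8) reads $\operatorname{rank}T\ge2k+2p$, and we obtain $x$ up to scale. A decoder that does not know $\mathcal T$ cannot in general do better, since $(2T,x)$ and $(T,2x)$ give the same data.

### 3.3. Noise

Real measurements are available only to finite precision, so we also need a robust version.

**Theorem 4.** *Let $L=1$, let $A$ be the matrix (9), and let $y$ be any real vector of the form (8). Given rational $\bar y$ and $\eta>0$ with $\|\bar y-y\|_2\le\eta$, a deterministic polynomial-time algorithm returns $\hat x$ with*
$$\min_{\lambda\in\mathbb R}\|x-\lambda\hat x\|_2\le2^{\rm poly}\,\eta.$$

*Proof.* Write $s\lesssim t$ for $s\le2^{\rm poly}t$. Take an integer $\gamma$ with $\|\Phi\|\le\gamma\lesssim1$. Reduce the lattice of all pairs $(Z,\Phi Z\bar y/(\gamma\eta))$ with $Z$ integer, and keep the basis elements of norm at most $K'$. Return the vector $\hat x=\pi(Z\bar y)$ of largest norm among the kept $Z$.

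The lattice vector of $Z^*$ has norm at most $2K$. So $Z^*$ is an integer combination of the kept matrices. These are short and linearly independent, so the coefficients are $\lesssim1$ by Cramer's rule. By (11),
$$\|dx\|\lesssim\|\hat x\|+\eta. \tag{13}$$

For the selected $Z$, the matrix $M:=(\Phi Z^*F;\ \Phi ZF)$ and the vector $v$ of (10) satisfy $\|Mv\|\lesssim\eta$. The matrix $M$ is rational of polynomial bit length, so its non-zero singular values are at least $2^{-\rm poly}$. Hence some $v'\in\ker M$ has $\|v-v'\|\lesssim\eta$. By Proposition 7, the vectors $x_0:=\pi(Z^*Fv')$ and $x_1:=\pi(ZFv')$ are dependent. They satisfy $\|x_0-dx\|\le\varepsilon$ and $\|x_1-\hat x\|\le\varepsilon$ for some $\varepsilon$ with $\eta\le\varepsilon\lesssim\eta$.

If $\|\hat x\|\le2\varepsilon$, then $\|x\|\lesssim\eta$ by (13), and $\lambda=0$ works. Otherwise $\|x_1\|\ge\|\hat x\|/2>0$. Then $x_0=\mu x_1$, with $|\mu|\lesssim1$ by (13). Therefore $\|dx-\mu\hat x\|\le(1+|\mu|)\varepsilon\lesssim\eta$, and $\lambda=\mu/d$ works. □

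## 4. Unlabeled compressed sensing

When $\mathcal T$ is known, it remains to fix the scale. The matrix (9) is as good as a generic one for this purpose.

**Proposition 8.** *Let $A$ be the matrix (9), let $|J|=k$, and let $T_1,T_2$ have height at most $h$. The implication $T_1A_J\xi_1=T_2A_J\xi_2\Rightarrow\xi_1=\xi_2$ holds if and only if it holds with a generic $m\times k$ matrix in place of $A_J$. The same is true for the conclusion $\xi_1=\pm\xi_2$.*

*Proof.* Consider the system $T_1A_J\xi_1=T_2A_J\xi_2$, either alone or together with $\xi_1=\xi_2$ or with $\xi_1=-\xi_2$. As a system in the matrix $B$, it has order 2 and height at most $H$. So its solution space is no larger in dimension than at $B=0$.

At $B=0$ we have $A_J=W_1V_J$, where $W_1$ consists of the first $k$ columns of $W$. Since $V_J$ is invertible, the dimension is the same as for $W_1$. That dimension is minimal among all $m\times k$ matrices, because $W$ is a non-zero multiple of a $(2,h)$-generic matrix. Thus $A_J$ is generic for all three systems, and Proposition 1 applies. □

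A *selection matrix* has distinct standard basis vectors as its rows, in any order. A *signed* selection matrix may also negate rows. For a generic $m\times k$ matrix, it is known that $\xi_1=\xi_2$ follows for any two selections with $2k$ rows, and $\xi_1=\pm\xi_2$ for any two signed selections with $2k$ rows (Unnikrishnan et al., 2018; Lv & Sun, 2018; see Peng & Tsakiris, 2021, Theorem 4).

**Corollary 1.** *Let $m\ge r\ge2k+2p$, and let $A$ be the matrix (9) with $L=h=1$. Let $y=SAx+e$ be rational, where $S$ is any $r\times m$ selection matrix, $\|x\|_0\le k$ and $\|e\|_0\le p$. Then $x$ can be computed from $y$ in deterministic polynomial time. If $S$ is a signed selection, the same holds up to the sign of $x$.*

*Proof.* Theorem 3 gives $\hat x$ with $x\in\mathbb R\hat x$. If $x\ne0$, then by (11) some uncorrupted entry of $y$ is non-zero. So $x=\lambda\hat x$, where $\lambda$ is $0$ or one of the ratios $\pm y_i/(A\hat x)_j$ with non-zero denominator.

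Accept a candidate $x'=\lambda\hat x$ if it is $k$-sparse and at least $r-p$ entries of $y$ can be matched to equal entries of $Ax'$ at distinct positions. In the signed case, compare absolute values. Sorting performs this test, and $x$ passes it.

Any accepted $x'$ is supported, together with $x$, in one set of size $k$. At least $r-2p\ge2k$ entries of $y$ are explained by both vectors. By Proposition 8 and the facts above, $x'=x$, or $x'=\pm x$ in the signed case. □

With $p=0$ and $m=r=2k$, this solves fully shuffled unlabeled compressed sensing, and sparse real phase retrieval, from $2k$ explicit measurements.

For $n\ge2k$, the number $2k+2p$ cannot be lowered for any matrix, even if $S$ is known. With fewer rows, some non-zero $2k$-sparse vector has at most $2p$ non-zero measurements. Splitting this vector and its measurements in half gives two explanations of the same data.

## 5. A broader picture

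Unique recovery compares two signals. Other questions compare more, and this is where the full range of Theorem 1 is needed.

**List recovery.** Below the uniqueness threshold, one asks that each $y$ be consistent with at most $L$ signals.

**Mixtures.** Here $y=\sum_{a=1}^LT_aAx_a$, and the tuple $(T_1,\dots,T_L)$ is an unknown member of a given set. Mixed linear regression is the case of diagonal $0/1$ matrices that sum to the identity. Composing them with a selection matrix gives its unlabeled version.

**Corollary 2.** *Fix $L$, and consider maps of height at most $h$ and $k$-sparse signals.*

*i) An $(L+1,h)$-generic real matrix leaves at most $L$ signals consistent with every $y$ if and only if a generic matrix does.*

*ii) A $(2L,h)$-generic real matrix determines the components of every mixture up to order if and only if a generic matrix does.*

*Both matrices can be constructed deterministically in time polynomial in $m,n,\log h$.*

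*Proof.* Fix the maps and the supports, and apply Proposition 1. For i), let $\Sigma_0$ be $T_1Ax_1=\dots=T_{L+1}Ax_{L+1}$ with the support constraints. The alternatives are $x_a=x_b$ for $a\ne b$. For ii), let $\Sigma_0$ equate two mixtures, again with the support constraints. The alternatives are the $L!$ ways of matching their components. The last claim is Theorem 1. □

Corollary 2 does not require knowing when a generic matrix succeeds. Any such theorem for bounded integer maps, once proved, holds for the same explicit matrices.

## 6. Discussion and future work

For bounded integer maps and a fixed number of signals, the generic matrix of homomorphic sensing can be replaced by an explicit one without losing a measurement. A product of such matrices can be decoded in polynomial time at the rank threshold $2k$. These results concern complexity, and we make no claim of practical performance.

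The exponent $O(\ell^7)$ in Theorem 1 can probably be reduced. Removing it altogether would be much harder. For $n=1$, the matrix in (2) is an arbitrary matrix of affine forms with $\ell$ columns. A construction polynomial in $\ell$ would therefore give a deterministic polynomial-time identity test for symbolic determinants.

The decoder uses the product structure (9), and we do not know whether the matrix of Theorem 2 can itself be decoded efficiently. The decoder also needs polynomially many bits of each measurement. It remains to find how many extra measurements an explicit universal design needs in order to work with much lower precision.

## References

Con, R. Anonymous Shamir's secret-sharing via Reed–Solomon codes against permutations, insertions, and deletions. arXiv:2412.17003, 2024.

Dokmanić, I. Permutations unlabeled beyond sampling unknown. *IEEE Signal Processing Letters*, 2019.

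Forbes, M. A. and Shpilka, A. On identity testing of tensors, low-rank recovery and compressed sensing. In *STOC*, 2012.

Gabizon, A. and Raz, R. Deterministic extractors for affine sources over large fields. *Combinatorica*, 2008.

Gamarnik, D., Kızıldağ, E. C., and Zadik, I. Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection. arXiv:1910.10890, 2019.

Gurjar, R. and Thierauf, T. Linear matroid intersection is in quasi-NC. In *STOC*, 2017.

Guruswami, V. and Kopparty, S. Explicit subspace designs. *Combinatorica*, 2016.

Hirai, H. Computing the degree of determinants via discrete convex optimization on Euclidean buildings. *SIAM Journal on Applied Algebra and Geometry*, 2019.

Hsu, D., Shi, K., and Sun, X. Linear regression without correspondence. In *NeurIPS*, 2017.

Kötter, R. and Kschischang, F. R. Coding for errors and erasures in random network coding. *IEEE Transactions on Information Theory*, 2008.

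Langton, S. G. Valuative criteria for families of vector bundles on algebraic varieties. *Annals of Mathematics*, 1975.

Lenstra, A. K., Lenstra, H. W., and Lovász, L. Factoring polynomials with rational coefficients. *Mathematische Annalen*, 1982.

Lv, F. and Sun, W. Real phase retrieval from unordered partial frame coefficients. *Advances in Computational Mathematics*, 2018.

Peng, L. and Tsakiris, M. C. Homomorphic sensing of subspace arrangements. *Applied and Computational Harmonic Analysis*, 2021. arXiv:2006.05158.

Peng, L., Wang, B., and Tsakiris, M. C. Homomorphic sensing: Sparsity and noise. In *ICML*, 2021.

Schrijver, A. *Theory of Linear and Integer Programming*. Wiley, 1986.

Shpilka, A. and Volkovich, I. Read-once polynomial identity testing. *Computational Complexity*, 2015.

Tsakiris, M. C. Determinantal conditions for homomorphic sensing. arXiv:1812.07966, 2018.

Tsakiris, M. C. and Peng, L. Homomorphic sensing. In *ICML*, 2019.

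Unnikrishnan, J., Haghighatshoar, S., and Vetterli, M. Unlabeled sensing with random linear measurements. *IEEE Transactions on Information Theory*, 2018.

Zhang, H. and Li, P. Sparse recovery with shuffled labels: Statistical limits and practical estimators. arXiv:2303.11233, 2023.
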